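# Stochastic Bandits with Lagged Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirschner and Krause (2019) showed that a linear bandit learner who sees a distribution in place of the context can achieve regret $\tilde O(d\sqrt T)$, provided that the hidden context is a fresh draw in every round. We determine how far this proviso can be weakened. Suppose the distribution is correct only conditionally on feedback that is at least $H$ rounds old. For bounded rewards and $d\gtrsim\log H$, we prove that the minimax expected regret is $\min\{T,\ d\sqrt T+dH\}$ up to logarithmic factors. The original rate therefore survives a lag of order $\sqrt T$, and no more. The lower bound holds for a known context process, without observation noise, and with one action that is optimal in every context. The upper bound needs a new algorithm: UCB has linear regret already for $H=2$, and any learner that ignores recent rewards pays $\Omega(\sqrt{HT})$. If the context is drawn only once, the minimax regret is $T^{1-\Theta(1/d)}$. If it is revealed after each action, the dependence on $H$ disappears.

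## 1 Introduction

A decision maker often knows the context only through a distribution, such as a weather forecast or the profile of a demographic group. Kirschner and Krause (2019) formalized this situation for rewards that are linear in $d$ action-context features. They run the upper confidence bound (UCB) algorithm on the expected features and treat the deviation of the realized features as noise. This gives regret $\tilde O(d\sqrt T)$ over $T$ rounds, the same order as with exact contexts.

Their reduction needs the announced distribution to remain correct given everything the learner has seen. Both examples can violate this. A forecast is issued in advance, and its errors on consecutive days are correlated. A user stays for many recommendations and is not redrawn between them. The deviations then persist over time and depend on the action in an arbitrary way. If they persist for $H$ rounds, the usual remedy is to run $H$ interleaved copies of the algorithm, which gives regret $\tilde O(d\sqrt{HT})$.

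We show that the true price is additive and equals $dH$ up to logarithmic factors. For the lower bound, we construct a context that multiplies every suboptimality gap by a positive random weight. This leaves the best action unchanged, but a suitable Gaussian law for the log-weights hides it among a very large number of candidates. For the upper bound, we use the fact that an error which persists long enough to spoil an estimate can also be exploited for reward. Our algorithm collects enough of this reward to pay for the damage to its estimate. Earlier work is discussed in Section 5.

## 2 Stochastic Bandits with Lagged Context Distributions

Let $\mathcal X$ be a finite action set of arbitrary size and $\mathcal C$ a context set. The reward function is $f(x,c)=\phi_{x,c}^\top\theta$, with known features in $\mathbb R^d$ and an unknown parameter. For a known $S\ge1$ we assume
$$\|\phi_{x,c}\|\le1,\qquad \|\theta\|\le S,\qquad |f(x,c)|\le 1 .$$
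Kirschner and Krause take $S=1$. The choice $S=\sqrt d$ amounts to assuming only bounded rewards, since John's theorem then provides coordinates in which both norm bounds hold.

In round $t$ the environment, which may use the whole past, produces a distribution $\mu_t$ and a context $c_t$. The learner sees $\mu_t$, draws $x_t$ using fresh private randomness, and receives $y_t=f(x_t,c_t)+\epsilon_t$. The noise $\epsilon_t$ is centered, 1-subgaussian and independent of everything before it. The environment has *lag $H$* if, for all $t$,
$$\operatorname{Law}(c_t\mid\mathcal G_t)=\mu_t,\qquad\text{where }\ \mathcal G_t=\sigma\big(\mu_1,\dots,\mu_t;\ (x_s,y_s)_{s\le t-H}\big).\tag{1}$$
The original model has lag 1, and lag $H$ implies every larger lag. A basic example consists of *sessions*: a context is drawn from a fixed $\mu$, kept for $H$ rounds, and then redrawn independently.

We keep the original benchmark. Let $\psi_t(x)=\mathbb E_{c\sim\mu_t}\phi_{x,c}$, and let $x_t^*$ maximize $\psi_t(x)^\top\theta$, with ties broken by a fixed rule. The expected regret is
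$$R_T=\mathbb E\sum_{t=1}^T\big(f(x_t^*,c_t)-f(x_t,c_t)\big).$$
We write $R^*_T(d,H,S)$ for its minimax value over all such problems, and we assume $T\ge2$.

A small example shows that lag 2 already defeats UCB on the expected features. Take $\mathcal X=\{\pm1\}$, $\theta=(0,1)$, no noise, and independent uniform signs $\zeta_n$. In round $2n-1$ both actions have feature $(1,\zeta_n)/\sqrt2$. In round $2n$ action $x$ has feature $(x,-x\zeta_n)/\sqrt2$. The announced distribution reveals the parity of the round but not the sign.

Suppose the least squares statistic $\sum_s\psi_s(x_s)y_s$ is zero before round $2n-1$. After that round it equals $(\zeta_n/2,0)$. Both actions have the same confidence width, so UCB plays $\zeta_n$ and earns $-1/\sqrt2$, which returns the statistic to zero. The benchmark earns zero in expectation. Hence $R_T=\lfloor T/2\rfloor/\sqrt2$ for every regularizer and confidence parameter.

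One can avoid this trap by ignoring recent rewards, but that has its own cost (proof in Appendix A.1).

**Proposition 1.** *Let $d=2$, $S=1$ and $H\le T$. Any learner that chooses $x_t$ without using the rewards $y_s$ with $s>t-H$ has $R_T\ge\sqrt{HT}/36$ on some two-action problem with sessions of length $H$.*

## 3 Background

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write $\|z\|_A^2=z^\top Az$, $A^+$ for the pseudoinverse, and $\operatorname{clip}_L$ for projection onto $[-L,L]$. For a distribution $p$ on $\mathcal X$, let $p[g]=\sum_xp(x)g(x)$. We set $\Lambda=1+\log(1+ST)$ and use three published results.

**Lemma 1** (Lattimore and Szepesvári, 2020, Theorem 24.1). *In the linear bandit with actions $[-1,1]^d$ and standard Gaussian noise, every learner has expected regret at least $e^{-2}d\sqrt T/8$ for some $\theta\in\{\pm T^{-1/2}\}^d$.*

Restricting to the vertices and rescaling by $\sqrt d$ gives a problem with a single context. Thus $R_T^*(d,H,S)\gtrsim d\sqrt T$ whenever $T\ge d^2$.

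**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). *Let $y_t=\phi_t^\top\theta+\epsilon_t$ for adaptively chosen $\|\phi_t\|\le1$. Put $W_t=S^{-2}I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\tilde\theta_t=W_t^{-1}\sum_{s\le t}\phi_sy_s$. With probability at least $1-1/T$, for all $t\le T$,*
$$\|\tilde\theta_t-\theta\|_{W_t}\le\beta:=1+\sqrt{2\log T+d\log(1+S^2T)} .$$
*Moreover, $\sum_{t\le T}\min\{1,\|\phi_t\|^2_{W_{t-1}^{-1}}\}\le2d\log(1+S^2T)$.*

**Lemma 3** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). *Suppose $n$ arms have adaptively chosen rewards in $[-L,L]$. The expected regret against any fixed arm is at most $L\sqrt{2T\log n}$ for Hedge with full information, and at most $2L\sqrt{2Tn\log n}$ for Exp3 with bandit feedback.*

## 4 Minimax Regret with Lagged Context Distributions

We begin with the lower bound.

**Theorem 1.** *Let $k,J\ge1$ be integers with $J(k+2)\le d$ and $JH\le T$. There are features and a distribution $\mu$ such that, with sessions of length $H$ drawn from $\mu$, every learner has*
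$$R_T\gtrsim\min\{J,S\sqrt J\}\,\frac{H^{1-32/k}}{\log^3(2H)}$$
*for some admissible $\theta$. This holds for any noise distribution, including zero noise. In every instance used, a single action is optimal for all contexts.*

The matching algorithm has two layers. The slow layer uses only old feedback to estimate $\theta$ and to choose an exploration distribution $p_t$. The fast layer tilts $p_t$ toward directions that have recently paid well. Importance weights prevent the tilt from biasing the slow layer.

> **Algorithm 1: Tilted exploration for lagged context distributions**
>
> Set $\eta=\min\{1/(192H),\sqrt{\Lambda/(12T)}\}$ and $\kappa=48\eta$. Split the rounds into consecutive blocks of length $H$, the last possibly shorter. Keep two states $(V,\hat\theta)$, one for odd blocks and one for even blocks. Initialize both to $(dS^{-2}I,\,0)$.
>
> For each block, take the state of its parity and set $u_t=0$ in its first round. In each round $t$ of the block:
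>
> 1. Put $z_t(x)=V^{-1/2}\psi_t(x)$ and choose $p_t\in\arg\max_p\big\{p[\psi_t^\top\hat\theta]+\operatorname{tr}\big(\operatorname{Cov}_p(z_t)^{1/2}\big)\big\}$.
> 2. Put $M_t=\operatorname{Cov}_{p_t}(z_t)^{1/2}$ and $\xi_t(x)=M_t^+\big(z_t(x)-p_t[z_t]\big)$.
> 3. Put $b_t(x)=\operatorname{clip}_{1/4}(u_t^\top\xi_t(x))$ and $w_t(x)=1+b_t(x)-p_t[b_t]$.
> 4. Draw $x_t$ with probabilities $p_t(x)w_t(x)$ and observe $y_t$.
> 5. Put $g_t=\xi_t(x_t)y_t/w_t(x_t)$ and $u_{t+1}=\frac H{H+1}(u_t+\kappa g_t)$.
>
> Let $M=\sum_tM_t$ and $G=\sum_tg_t$ over the block, and replace its state by
> $$V'=V+\eta V^{1/2}MV^{1/2},\qquad \hat\theta'=(V')^{-1}\big(V\hat\theta+\eta V^{1/2}G\big).$$

Step 1 is a concave maximization over the simplex. Step 4 is valid because $w_t\ge1/2$ and $p_t[w_t]=1$.

**Theorem 2.** *In every environment with lag $H$, Algorithm 1 satisfies*
$$R_T\le56\,d\sqrt{T\Lambda}+1536\,dH\Lambda .$$

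In particular, one tuning gives regret $O(d\sqrt{T\Lambda})$ for all lags up to $\sqrt{T/\Lambda}$. Together, the two theorems give our main result.

**Corollary 1.** *Let $T\ge d^2$, $H\le T$ and $d\ge3+\log(2H)$. Then*
$$d\sqrt T+\frac{\min\{T,dH\}}{\log^4(2H)}\ \lesssim\ R^*_T(d,H,\sqrt d)\ \lesssim\ d\sqrt{T\log T}+\min\{T,\,dH\log T\}.$$

*Proof.* For the lower bound, combine Lemma 1 with Theorem 1 for $k=\lceil\log(2H)\rceil$ and $J=\min\{\lfloor d/(k+2)\rfloor,\lfloor T/H\rfloor\}$. For the upper bound, use Theorem 2 and $R_T\le2T$. ∎

For $S=1$ the same choices give the lower bound with $\min\{\sqrt{HT},\sqrt d\,H\}$ in place of $\min\{T,dH\}$. So for $H\le T/d$ the price is still linear in $H$, but we locate its coefficient only between $\sqrt d$ and $d$, up to logarithms.

### 4.1 Lower bound: Proof of Theorem 1

The law of the context is public, so it cannot be tailored to the best action. We therefore choose a Gaussian law for the log-weights whose covariance is minus the logarithm of the gap. The location of the best action then enters the observations only as a shift of the Gaussian mean, and this shift carries too little information to identify it.

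Let $K=(256H)^4$ and $\delta=K^{-2/k}/4$. By a volume argument, the unit ball of $\mathbb R^k$ contains $K$ points at mutual distance at least $K^{-1/k}$. Lift them to the upper unit hemisphere in $\mathbb R^{k+1}$, which does not decrease distances, and call the resulting set $\mathcal P$. For $x,v\in\mathcal P$ let $U_{xv}=(1+x^\top v)/2$. Then
$$1-U_{xv}=\|x-v\|^2/4\in[\delta,1]\qquad(x\ne v).$$
Put $m=\lceil\delta^{-1}\log K\rceil$ and $\gamma=2+\log m$, and define the $K\times K$ matrix $\Gamma$ by
$$\Gamma_{xv}=-\log(1-U_{xv})\quad(x\ne v),\qquad\Gamma_{xx}=\gamma .$$

**Lemma 4.** *The matrix $\Gamma$ is positive definite.*

*Proof.* The matrix $U$ is positive semidefinite, and so are its entrywise powers $U^{\circ j}$, by the Schur product theorem. The symmetric matrix $\Gamma-\sum_{j=1}^mU^{\circ j}/j$ has diagonal entries at least 1. Its off-diagonal entries are nonnegative and equal
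$$\sum_{j>m}\frac{U_{xv}^j}{j}\le\frac{e^{-m\delta}}{m\delta}\le\frac1K .$$
It is strictly diagonally dominant, hence positive definite. ∎

Let $s^2=\gamma/\log K$ and $L=3\gamma/2$. For $h\in\mathbb R^{\mathcal P}$ define
$$\rho_h(x)=\exp\big(\operatorname{clip}_L(h_x)-L\big)\in[e^{-3\gamma},1],\qquad \operatorname{gap}_{v,h}(x)=\rho_h(x)(1-U_{xv}).$$

**Lemma 5.** *Let $v$ be uniform on $\mathcal P$ and let $h\sim\mathcal N(0,s^2\Gamma)$ be independent of $v$. Consider a procedure that makes $H$ adaptive queries $x_t\in\mathcal P$, is told $\operatorname{gap}_{v,h}(x_t)$ exactly, and uses randomness $\omega$ independent of $(v,h)$. Then*
$$\mathbb E\sum_{t=1}^H\operatorname{gap}_{v,h}(x_t)\gtrsim\frac{H^{1-32/k}}{\log^3(2H)} .$$

*Proof.* Let $Z_x=h_x-\Gamma_{xv}$ for all $x$. Whenever $x\ne v$ and $|h_x|\le L$,
$$\operatorname{gap}_{v,h}(x)=e^{Z_x-L}.\tag{2}$$
Consider a simulated run in which every query $x$, including $x=v$, is answered by $e^{Z_x-L}$. Its queries are functions of $(Z,\omega)$. Let $A$ be the event that one of them equals $v$.

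Let $\mathbb P$ be the law of $(v,Z,\omega)$. Let $\mathbb P_0$ be the law under which $Z\sim\mathcal N(0,s^2\Gamma)$ is instead independent of $(v,\omega)$. Then $\mathbb P_0(A)\le H/K$. Given $v$, the two Gaussian laws have the same covariance, and their means differ by the $v$-th column of $\Gamma$. Therefore
$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac{\gamma}{2s^2}=\frac12\log K .$$
Data processing gives $\mathbb P(A)\log(1/\mathbb P_0(A))\le\operatorname{KL}(\mathbb P\|\mathbb P_0)+\log2$, so
$$\mathbb P(A)\le\frac{\frac12\log K+\log2}{\frac34\log K+8\log2}\le\frac23 .$$
Each $h_x$ has variance $\gamma^2/\log K$. Since $K\ge2^{32}$,
$$\mathbb P\big(\max_x|h_x|>L\big)\le2K\cdot K^{-9/8}\le\tfrac18 .$$

With probability at least $5/24$, neither event occurs. In that case (2) and induction show that the real run coincides with the simulated one, so it never queries $v$. Every query then has gap at least
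$$\delta e^{-3\gamma}=\frac{\delta}{e^6m^3}\ge\frac{\delta^4}{8e^6\log^3K}.$$
Substituting $\delta^4=(256H)^{-32/k}/256$ proves the claim. ∎

*Proof of Theorem 1.* Actions are tuples $\mathbf x=(x^1,\dots,x^J)\in\mathcal P^J$. Contexts are pairs $(j,h)$. Under $\mu$, the index $j$ is uniform on $\{1,\dots,J\}$ and $h\sim\mathcal N(0,s^2\Gamma)$ is independent of it.

Reserve $J$ disjoint groups of $k+2$ coordinates. The feature $\phi_{\mathbf x,(j,h)}$ equals $\rho_h(x^j)(-1,x^j)/\sqrt2$ on group $j$ and vanishes elsewhere. Let $\alpha=\min\{1,S/\sqrt J\}$ and draw $v^1,\dots,v^J$ independently and uniformly from $\mathcal P$. Let $\theta$ equal $\alpha(1,v^j)/\sqrt2$ on group $j$, and zero on unused coordinates. The norm bounds hold, and
$$f(\mathbf x,(j,h))=-\alpha\operatorname{gap}_{v^j,h}(x^j)\in[-1,0].$$
The action $(v^1,\dots,v^J)$ earns zero in every context. It is therefore always optimal, and the regret of every round is nonnegative.

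Condition on the indices of all sessions. Consider a session whose index $j$ has not appeared before. Everything that precedes it is independent of $v^j$ and of the session's vector $h$. The learner, together with this past and the noise variables, is thus a procedure as in Lemma 5. The expected number of such sessions among the first $J$ is $J(1-(1-1/J)^J)\ge J/2$.

The regret averaged over $\theta$ is therefore at least $\alpha J/2$ times the bound of Lemma 5. Some $\theta$ attains at least this average. ∎

### 4.2 Regret analysis: Proof of Theorem 2

Fix a block of length $n\le H$ with state $(V,\hat\theta)$. Sums over $t$ run over this block. Write $r_t(x)=f(x,c_t)$ and
$$e=V^{1/2}(\theta-\hat\theta),\qquad e'=(V')^{1/2}(\theta-\hat\theta'),\qquad \Delta_t=\psi_t(x_t^*)^\top\theta-p_t[\psi_t^\top\theta],\qquad D=\sum_t\Delta_t .$$
The state uses no data from the current or the preceding block. Hence $V$, $e$, $p_t$ and $\xi_t$ are $\mathcal G_t$-measurable. By (1), the expected regret of the block equals
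$$\mathbb ED-\mathbb E\sum_t\big(r_t(x_t)-p_t[r_t]\big).\tag{3}$$
We will bound the first term from above and the second from below, both in terms of $\mathbb E\|G\|^2$. This quantity can be of order $H^2$, but its two contributions cancel.

By construction,
$$p_t[\xi_t]=0,\qquad p_t[\xi_t\xi_t^\top]\preceq I,\qquad p_t[\xi_tz_t^\top]=M_t .\tag{4}$$
Let $\mathcal H_t\supseteq\mathcal G_t$ contain everything that happens before $x_t$ is drawn, including $c_t$. The importance weights give
$$\mathbb E[g_t\mid\mathcal H_t]=p_t[\xi_tr_t],\qquad\mathbb E[\|g_t\|^2\mid\mathcal H_t]\le p_t\big[2\|\xi_t\|^2/w_t\big]\le4d .\tag{5}$$
Define $a_t=M_tV^{1/2}\theta$. Then (1), (4) and (5) give
$$\mathbb E[g_t\mid\mathcal G_t]=a_t .\tag{6}$$
The gaps $(\psi_t(x_t^*)-\psi_t(x))^\top\theta$ lie in $[0,2]$ and have mean $\Delta_t$ under $p_t$, so
$$\|a_t\|^2=\operatorname{Var}_{p_t}(\psi_t^\top\theta)\le\min\{1,2\Delta_t\}.\tag{7}$$

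**Lemma 6.** *In every round, $\Delta_t\le\frac12\operatorname{tr}M_t+\frac12\|e\|_{M_t}^2$.*

*Proof.* Let $\Sigma(p)=\operatorname{Cov}_p(z_t)$, and let $E$ be the span of the differences $z_t(x)-z_t(x')$. We first show that $\Sigma(p_t)$ has range $E$. If $\nu$ is uniform on $\mathcal X$, then $\Sigma(\nu)$ has range $E$, and
$$\Sigma((1-\alpha)p_t+\alpha\nu)\succeq(1-\alpha)\Sigma(p_t)+\alpha\Sigma(\nu).$$
Suppose the range of $\Sigma(p_t)$ were smaller. By eigenvalue monotonicity, this mixture would raise a zero eigenvalue to $\Omega(\alpha)$, while each other eigenvalue would keep at least a $1-\alpha$ fraction of its value. The objective in Step 1 would increase by $\Omega(\sqrt\alpha)-O(\alpha)$ as $\alpha\downarrow0$, contradicting optimality.

We may therefore differentiate the objective, working on $E$. Let $\zeta=z_t(x_t^*)-p_t[z_t]\in E$. Moving $p_t$ toward the point mass at $x_t^*$ changes $\Sigma$ at rate $\zeta\zeta^\top-M_t^2$. First-order optimality gives
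$$\zeta^\top V^{1/2}\hat\theta+\tfrac12\|\zeta\|^2_{M_t^+}-\tfrac12\operatorname{tr}M_t\le0 .$$
Finally, $\Delta_t=\zeta^\top V^{1/2}\hat\theta+\zeta^\top e$ and $\zeta^\top e\le\frac12\|\zeta\|_{M_t^+}^2+\frac12\|e\|_{M_t}^2$. ∎

The next lemma bounds the regret of the slow layer.

**Lemma 7.** *Let $\ell=\log(\det V'/\det V)$ and $\Phi=\ell+2\|e\|^2-2\|e'\|^2$. Then*
$$\mathbb ED\le\frac2\eta\,\mathbb E\Phi+12\eta\,\mathbb E\|G\|^2 .$$

*Proof.* Put $N=\sum_t(g_t-a_t)$. The update gives $V'(\theta-\hat\theta')=V^{1/2}(e-\eta N)$ and $V'=V^{1/2}(I+\eta M)V^{1/2}$. Hence
$$\|e'\|^2=\|e-\eta N\|^2_{(I+\eta M)^{-1}},\qquad\ell=\log\det(I+\eta M)\ge\log(1+\eta\operatorname{tr}M).\tag{8}$$
By (5), (7) and induction over the blocks, $e$, $e'$ and $N$ are square integrable. Let $P=\|e-\eta N\|^2-\|e'\|^2\ge0$. We claim that
$$\eta D\le\ell+2P+\eta^2\|N\|^2.\tag{9}$$
If $\eta\operatorname{tr}M>1$, this follows from $\eta D\le2\eta H\le\log2\le\ell$. Otherwise $\eta M\preceq I$, and (8) gives $\ell\ge\frac\eta2\operatorname{tr}M$ and $P\ge\frac\eta2\|e-\eta N\|_M^2$. Lemma 6 then yields
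$$\eta D\le\tfrac\eta2\operatorname{tr}M+\eta\|e-\eta N\|_M^2+\eta\|\eta N\|_M^2\le\ell+2P+\eta^2\|N\|^2,$$
which proves (9).

Since $e$ is $\mathcal G_t$-measurable for every $t$ in the block, (6) gives $\mathbb E[e^\top N]=0$. Taking expectations in (9),
$$\eta\,\mathbb ED\le\mathbb E\Phi+3\eta^2\,\mathbb E\|N\|^2.\tag{10}$$
By (7) and Cauchy–Schwarz, $\|N\|^2\le2\|G\|^2+4HD$. Since $12\eta H\le1/2$, the term in $D$ can be moved to the left side, and the claim follows. ∎

The fast layer earns the last term back.

**Lemma 8.** *The tilt satisfies*
$$\mathbb E\sum_t\big(r_t(x_t)-p_t[r_t]\big)\ge\frac\kappa4\,\mathbb E\|G\|^2-2\kappa dn .$$

*Proof.* Number the rounds of the block $1,\dots,n$. For real $a$ we have $|a-\operatorname{clip}_{1/4}(a)|\le a^2$. Using this, $|r_t-p_t[r_t]|\le2$ and (4),
$$\mathbb E\big[r_t(x_t)-p_t[r_t]\mid\mathcal H_t\big]=p_t\big[b_t(r_t-p_t[r_t])\big]\ge u_t^\top p_t[\xi_tr_t]-2\|u_t\|^2 .$$
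By (5), the left side of the lemma is at least $\mathbb E\sum_t(u_t^\top g_t-2\|u_t\|^2)$.

Let $Q=H^{-1}\sum_t\|u_{t+1}\|^2$. Square the recursion $(1+1/H)u_{t+1}=u_t+\kappa g_t$ and sum over the block. Since $u_1=0$,
$$\|u_{n+1}\|^2+2Q\le2\kappa\sum_tu_t^\top g_t+\kappa^2\sum_t\|g_t\|^2 .$$
Also $2\sum_t\|u_t\|^2\le2HQ\le Q/(2\kappa)$, because $\kappa\le1/(4H)$. Thus
$$\sum_t\big(u_t^\top g_t-2\|u_t\|^2\big)\ge\frac{\|u_{n+1}\|^2+Q}{2\kappa}-\frac\kappa2\sum_t\|g_t\|^2 .$$
Summing the recursion without squaring gives $\kappa G=u_{n+1}+H^{-1}\sum_tu_{t+1}$, so $\kappa^2\|G\|^2\le2(\|u_{n+1}\|^2+Q)$. Substitute this, take expectations and use (5). ∎

*Proof of Theorem 2.* Since $\kappa/4=12\eta$, the terms in $\|G\|^2$ cancel when Lemmas 7 and 8 are inserted in (3). The expected regret of a block is at most $2\mathbb E\Phi/\eta+96\eta dn$.

It remains to sum $\Phi$. By Cauchy–Schwarz for the Frobenius inner product,
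$$\operatorname{tr}(V^{1/2}M_tV^{1/2})\le\sqrt{\operatorname{tr}V\cdot\operatorname{tr}\operatorname{Cov}_{p_t}(\psi_t)}\le\sqrt{\operatorname{tr}V}.$$
Hence $\sqrt{\operatorname{tr}V'}\le\sqrt{\operatorname{tr}V}+\eta n/2$, and $\sqrt{\operatorname{tr}V}$ never exceeds $d/S+\eta T/2$. By the inequality of arithmetic and geometric means, the terms $\ell$ of one parity sum to at most $2d\log(1+ST)$. The terms in $\|e\|^2$ telescope, and initially $\|e\|^2\le d$. So $\Phi$ sums to at most $2d\Lambda$ for each parity, and
$$R_T\le\frac{8d\Lambda}\eta+96\eta dT .$$
The choice of $\eta$ gives the stated bound. ∎

### 4.3 When the context is revealed after the action

Kirschner and Krause also consider a learner who sees $c_t$ after choosing $x_t$. At lag 1 this lowers the noise level in the regret bound. At larger lags it removes the whole term $dH$.

**Theorem 3.** *If $c_t$ is revealed after each action, there is a learner with $R_T\lesssim d\Lambda\sqrt T$ for all lags simultaneously.*

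The proof, in Appendix A.2, applies the optimistic Hedge method of Sessa et al. (2019) to a net of policies. The contrast with hidden contexts is largest when the context is never redrawn.

**Corollary 2.** *For $d\ge3$,*
$$\frac{T^{1-32/(d-2)}}{\log^3T}\ \lesssim\ R_T^*(d,T,1)\ \lesssim\ T^{1-1/(d+2)}\log T .$$
*The lower bound holds for a single hidden context drawn from a known distribution.*

The lower bound is Theorem 1 with $J=1$ and $k=d-2$. The upper bound is proved in Appendix A.2.

### 4.4 Hidden Markov contexts

The results extend to dependence that decays gradually. Let $(c_t)$ be a stationary Markov chain, unaffected by the actions, with transition kernel $\Pi$ and announced stationary law $\mu_t=\mu$. We say that it has mixing time at most $\tau\in\mathbb N$ if $\sup_c\|\Pi^{i\tau}(c,\cdot)-\mu\|_{\rm TV}\le2^{-i}$ for all $i\ge1$.

**Corollary 3.** *For such chains, Algorithm 1 with $H=\tau\lceil2\log_2T\rceil$ has*
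$$R_T\lesssim d\sqrt{T\Lambda}+d\tau\Lambda^2 .$$
*Conversely, let $S=\sqrt d$, $T\ge\max\{d^2,2\tau\}$ and $d\ge3+\log(2\tau)$. Even if $\Pi$ is known, the minimax regret over such chains is*
$$\gtrsim d\sqrt T+\frac{\min\{T,d\tau\}}{\log^4(2\tau)} .$$

The proof is in Appendix A.3.

## 5 Related Work

The model and the benchmark are those of Kirschner and Krause (2019). Kim et al. (2023) and Guo et al. (2024) study learners who receive a noisy observation of the context. At $H=1$, the rate $d\sqrt{T\log T}$ of Theorem 2 is already attained by the method of Zhang (2022). Our contribution is the dependence on $H$.

The closest result on dependent noise is due to Abélès et al. (2025). For geometrically mixing noise and oblivious action sets, their delayed UCB algorithm has regret $\tilde O(\tau d\sqrt T)$ with high probability. Their noise may be unbounded but is the same for all actions. Corollary 3 treats bounded deviations that vary arbitrarily across actions, and it makes the mixing time additive in the expected regret. Proposition 1 shows that delaying updates cannot achieve this in our setting. Khaleghi (2024) studies a mixing sequence of parameters, so that rewards stay linear in the same known features in every round. Buyukkalayci et al. (2026) study observed Markovian action sets, and Li and Stoltz (2026) a finite hidden chain that emits observed contexts. In latent bandits (Maillard and Mannor, 2014; Hong et al., 2020), a persistent hidden state determines the best action. In Theorem 1 the best action does not depend on that state.

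Exponential lower bounds for misspecified linear models (Du et al., 2020; Lattimore et al., 2020) use a perturbation chosen according to the hidden optimum. Our weights are independent of $\theta$ and have a known law. The identification of a logarithmic singularity with a shift of a Gaussian field is familiar from Gaussian multiplicative chaos (Kahane, 1985).

Several parts of Algorithm 1 have precedents. Centered features are used in semiparametric bandits (Krishnamurthy et al., 2018). Step 1 resembles the design of Foster et al. (2020), with the trace of a square root in place of a log-determinant. The potential in Lemma 7 follows the online Newton step (Hazan et al., 2007), and alternating blocks are classical for dependent data (Yu, 1994). Betting on a discounted sum of recent payoffs at small worst-case cost appears in Kapralov and Panigrahy (2011). Here the winnings of that bet cancel the variance that dependence adds to the estimator.

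## 6 Conclusion

For bounded linear rewards and $d\gtrsim\log H$, a lag of $H$ rounds in the context distribution gives minimax expected regret $\min\{T,d\sqrt T+dH\}$ up to logarithmic factors. The guarantee for freshly drawn contexts thus extends to lags of order $\sqrt T$. Beyond that point the additional regret is unavoidable while the context stays hidden, and it vanishes if the context is revealed after the action. We have not determined the coefficient of $H$ when $\|\theta\|\le1$, which lies between $\sqrt d$ and $d$, or the exact exponents when $d$ is much smaller than $\log H$.

## A Proof Details

### A.1 Proof of Proposition 1

Let $n=\lceil T/H\rceil$ and $a=1/(2\pi\sqrt n)$. Let $\mu$ have density $q(c)=\cos^2(\pi c/2)$ on $[-1,1]$. For $x\in\{\pm1\}$ take $\phi_{x,c}=x(1,c)/\sqrt2$ and $\theta=(\sigma a,1)/\sqrt2$, where $\sigma$ is a uniform sign. Then $f(x,c)=x(\sigma a+c)/2$.

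The action $x_t$ is independent of the current session's context, so the expected regret of round $t$ is $a\,\mathbb P(x_t\ne\sigma)$. Moreover, $x_t$ depends on $\sigma$ only through at most $n$ independent samples of $\sigma a+c$. We have
$$\big\|\sqrt{q(\cdot-a)}-\sqrt{q(\cdot+a)}\big\|_{L^2}\le2a\,\|(\sqrt q)'\|_{L^2}=\pi a .$$
Squared Hellinger distance is subadditive over products, so the two laws of these samples are within total variation $\pi a\sqrt n=1/2$. Thus $\mathbb P(x_t\ne\sigma)\ge1/4$. Since $n\le2T/H$, the regret averaged over $\sigma$ is at least $aT/4\ge\sqrt{HT}/36$. ∎

### A.2 Proofs of Theorem 3 and Corollary 2

For $0<\alpha\le S$, let $\mathcal N$ be an $\alpha$-net of the ball of radius $S$ with $|\mathcal N|\le(3S/\alpha)^d$. For $\vartheta\in\mathcal N$, let $\pi_t(\vartheta)$ maximize $\psi_t(x)^\top\vartheta$, with ties broken by a fixed rule. Let $\vartheta^*$ be a net point nearest to $\theta$. By (1), at any lag,
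$$\mathbb E\sum_{t=1}^T\big(f(x_t^*,c_t)-f(\pi_t(\vartheta^*),c_t)\big)\le2\alpha T .\tag{11}$$

*Theorem 3.* Take $\alpha=1/T$ and apply Lemma 2 with $\phi_t=\phi_{x_t,c_t}$. Once $c_t$ is revealed, the learner can compute for every action
$$F_t(x)=\operatorname{clip}_1\big(\phi_{x,c_t}^\top\tilde\theta_{t-1}+\beta\|\phi_{x,c_t}\|_{W_{t-1}^{-1}}\big).$$
This function does not depend on the draw of $x_t$. Run Hedge on $\mathcal N$ with rewards $F_t(\pi_t(\vartheta))$, and play the action of the sampled net point. By Lemma 3,
$$\mathbb E\sum_t\big(F_t(\pi_t(\vartheta^*))-F_t(x_t)\big)\le\sqrt{2Td\log(3ST)} .$$
On the event of Lemma 2 we have $F_t\ge f(\cdot,c_t)$, and Cauchy–Schwarz gives
$$\sum_t\big(F_t(x_t)-f(x_t,c_t)\big)\le2\beta\sum_t\min\{1,\|\phi_t\|_{W_{t-1}^{-1}}\}\le2\beta\sqrt{2Td\log(1+S^2T)} .$$
The complementary event contributes at most 4 in expectation. Adding these bounds to (11) proves the theorem. ∎

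*Upper bound in Corollary 2.* Take $S=1$ and $\alpha=3T^{-1/(d+2)}$. The claim is trivial if $\alpha>1$. Otherwise $|\mathcal N|\le T^{d/(d+2)}$. Run Exp3 on $\mathcal N$, with observed rewards clipped at $L=1+\sqrt{2\log T}$. By the subgaussian tail bound, clipping changes each conditional mean by at most $3/T$. Lemma 3 and (11) give
$$R_T\le2\alpha T+6+2L\sqrt{2T|\mathcal N|\log|\mathcal N|}\lesssim T^{1-1/(d+2)}\log T .\qquad∎$$

### A.3 Proof of Corollary 3

*Upper bound.* By the Markov property, and by stationarity when $t\le H$, the law of $c_t$ given $\mathcal G_t$ is within total variation $\varepsilon=T^{-2}$ of $\mu$. Section 4.2 used (1) only in (3) and (6).

The error in (3) is now at most $4\varepsilon$ per round. By (4) we have $\|p_t[\xi_tr_t]\|\le1$, so the error in (6) has norm at most $2\varepsilon$. Hence $|\mathbb E[e^\top N]|\le2\varepsilon n\,\mathbb E\|e\|$. Carried through (10), this adds at most $16\varepsilon n\,\mathbb E\|e\|$ to the bound of Lemma 7.

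By (8), $\|e'\|\le\|e\|+\eta\|N\|$. By (5) and (7), $\mathbb E\|N\|\le3n\sqrt d$. So in every block $\mathbb E\|e\|\le\sqrt d\,(1+3\eta T)\le2T\sqrt d$. The total addition to Theorem 2 is at most $36\varepsilon T^2\sqrt d=36\sqrt d$.

*Lower bound.* Use the construction of Theorem 1 with $H=\tau$, $k=\lceil\log(2\tau)\rceil$ and $J=\min\{\lfloor d/(k+2)\rfloor,\lfloor T/(2\tau)\rfloor\}$. After each round, redraw the context from $\mu$ with probability $1/\tau$ and otherwise keep it. This chain has mixing time at most $\tau$. Its session lengths are independent, geometric with mean $\tau$, and independent of the contexts.

Consider any of the first $J$ sessions. By Markov's inequality, with probability at least $1/2$ at most $2(J-1)\tau\le T-\tau$ rounds precede it. Independently, it lasts at least $\tau$ rounds with probability at least $1/e$. So in expectation at least $J/(4e)$ sessions have a new index and $\tau$ rounds within the horizon.

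Condition on all lengths and indices, and apply Lemma 5 to the first $\tau$ rounds of each such session. This gives regret $\gtrsim J\tau/\log^3(2\tau)\gtrsim\min\{T,d\tau\}/\log^4(2\tau)$. The term $d\sqrt T$ follows from Lemma 1 with a one-state chain. ∎
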